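# On the Impossibility of Linear Convergence for Stable, Oblivious One-Model Protocols in Cyclic Federated Learning with Three or More Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

In Cyclic Hierarchical Federated Learning (CHFL), edge servers train a model with their clients and hand it to one another. With heterogeneous data, the known strongly convex rate is polynomial even for exact gradients. We ask whether any redesign of the training can converge linearly while still passing only one model. We consider all protocols in which stateless edges combine the received model and their own gradients with data-independent scalar coefficients. The coefficients and the visiting order may be random and time-varying, and steps may be negative.

For three or more edges, we prove that the worst-case error after $T$ hand-offs is at least $\exp(-O(\log^2T))$ on smooth strongly convex losses. The bound assumes that the number of gradient evaluations and the amplification of numerical errors are polynomial in $T$. Accuracy $\varepsilon$ therefore costs $\exp(\Omega(\sqrt{\log(1/\varepsilon)}))$ hand-offs. With two edges, or with a second transmitted vector, $O(\log(1/\varepsilon))$ hand-offs suffice. We also construct a protocol in this class with error $\tilde O(T^{-4})$ for any fixed number of edges, so the $\tilde O(T^{-2})$ rate of CHFL is not the best possible in the class.

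## 1 Introduction

Hierarchical Federated Learning (HFL) places edge servers between the clients and the cloud (Liu et al., 2020). Its cyclic variant removes the cloud: each edge trains for several rounds and sends the result to the next edge. The paper *On the Convergence of Cyclic Hierarchical Federated Learning with Heterogeneous Data*, cited below as [CHFL], analyzes this architecture. Its strongly convex bound contains an inter-edge heterogeneity term that decays quadratically in the number of rounds and remains when gradient noise vanishes.

That term might be a defect of one algorithm. An edge could use local momentum, proximal steps, extrapolation or control variates among its own clients. The ring could change its order or undo earlier steps. Indeed, two edges can remove the term entirely by forward–backward splitting. Existing lower bounds for incremental and sequential training concern particular update rules, so they do not exclude such designs for larger rings.

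We study the limits of the architecture, in which one vector travels and nothing else is remembered between visits. Our contributions are as follows.

- **A lower bound for the whole class.** With at least three edges, no stable oblivious one-model protocol with polynomial local work converges linearly. None even reaches accuracy $\varepsilon$ in $\operatorname{polylog}(1/\varepsilon)$ hand-offs. This holds for every condition number above one, in dimension $O(\log T)$, and after arbitrary post-processing of the run.
- **A faster protocol in the class.** Signed look-ahead steps achieve error $\tilde O(T^{-4})$ for a fixed number of edges. The bound is dimension-free and needs no smoothness beyond Lipschitz gradients.
- **A separation between clustering policies.** For every protocol covered by the lower bound, there is a population on which clustering by similarity incurs that bound. Mixing the same clients across edges makes plain CHFL converge linearly.

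Table 1: Worst-case objective gap after $T$ hand-offs, with exact gradients and fixed problem parameters.

| Setting | Result | Source |
|---|---|---|
| CHFL | $\tilde O(T^{-2})$ | [CHFL] |
| Constant-step incremental gradient, any permutations | $\Omega(T^{-2})$ | Rajput et al. (2022); Cha et al. (2023) |
| Two edges, or two transmitted vectors | $e^{-\Omega(T)}$ | Classical, see Section 4.1 |
| One model, signed look-ahead steps | $\tilde O(T^{-4})$ | **Theorem 4.3** |
| Every stable oblivious one-model protocol with polynomial work and $M\ge3$ | at least $e^{-O(\log^2T)}$ | **Theorem 4.1** |

## 2 Related Work

### 2.1 Cyclic and Sequential Federated Learning

Cho et al. (2023) and Li and Lyu (2024) analyze cyclic participation and sequential training. Lower bounds for constant-step incremental methods appear in Safran and Shamir (2020), Rajput et al. (2022) and Cha et al. (2023). Theorem 4.3 shows that their exponents do not extend to all one-model protocols.

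Negative steps are a classical route to high-order splitting for sufficiently smooth problems (Suzuki, 1990; Yoshida, 1990). Our construction also uses them, together with the look-ahead step of Korpelevich (1976), but takes no derivative of the gradients.

### 2.2 Memory in Optimization Methods

The closest earlier result is due to Ryu (2020), who showed that three monotone operators admit no exact resolvent splitting without enlarging the state. Malitsky and Tam (2023) determined the enlargement that frugal splittings need. These theorems concern exact fixed points of stationary schemes, and they allow intermediate vectors to be shared within an iteration. We restrict every hand-off and bound the approximation error of time-varying, randomized schemes on smooth strongly convex functions.

Our use of data-independent coefficients follows the oblivious framework of Arjevani and Shamir (2016). Arjevani (2017) studies a different obstacle to variance reduction, in which component indices are hidden. We know of no earlier quantitative obstruction that arises from carrying a single vector.

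Our proof uses two standard tools: randomly shifted grids and the sparsity of basic solutions of generalized flow problems. Its halving step was suggested by the exponential growth of shortest words in the derived series of a free group (Elkasapy and Thom, 2015).

## 3 Preliminary on One-Model Protocols

### 3.1 Notations

There are $M$ edges with $N$ clients each. The objective $f_i$ of edge $i$ is the average loss of its clients. The global objective $f=\frac1M\sum_if_i$ has minimizer $x^*$. Inter-edge heterogeneity is measured by $\sigma_g^2=\frac1M\sum_i\|\nabla f_i(x^*)\|^2$. The symbol $T$ counts visits to edges, so a global round of CHFL contributes $M$ to $T$.

### 3.2 Assumptions

**Assumption 3.1.** Every client loss is $\mu$-strongly convex and $L$-smooth, where $0<\mu<L$. Gradients are exact.

We write $a=(L+\mu)/2$ and $\chi=(L-\mu)/(L+\mu)$.

### 3.3 Description of the Protocols

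**Definition 3.2 (Oblivious one-model protocol).** The run starts at $z_0=0$. In visit $t$, an edge receives $z_{t-1}$ and evaluates gradients $g_1,g_2,\dots$ of its clients at query points
$$y_j\in\operatorname{span}\{z_{t-1},g_1,\dots,g_{j-1}\}.$$
It then sends on a vector $z_t\in\operatorname{span}\{z_{t-1},g_1,g_2,\dots\}$.

The edges, the clients and all real coefficients are chosen before the run. They may be random and may depend on $T,M,N,\mu,L$ and on known bounds for the problem, but not on the losses. The output $\hat x$ is any measurable function of these choices and of all queries and gradients.

Thus an observer may average or extrapolate the whole history, although it cannot feed that history back into training.

**Definition 3.3 (Amplification).** Run the protocol with every loss equal to $\frac a2\|x\|^2$. Add a vector $v$ to one received model, or add $av$ to one gradient. The protocol has *amplification at most* $A\ge1$ if every later query and model always changes by at most $A\|v\|$. A family of protocols is *stable* if $A$ is polynomial in $T$.

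This condition involves only one quadratic. CHFL with any local step sizes in $[0,1/L]$ has $A=1$, for all numbers $R$ of edge rounds and $K$ of local steps.

## 4 Convergence Theory

We state the results here and prove them in Appendix A.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $M\ge3$. Consider an oblivious one-model protocol with at most $T$ visits, at most $G\ge T$ gradient evaluations and amplification at most $A$.*

*There are losses satisfying Assumption 3.1 in dimension $2\lceil\log_2T\rceil+7$, with identical clients inside each edge, $\|x^*\|\le1$ and $\sigma_g\le2L$, such that*
$$\|\hat x-x^*\|\ \ge\ \Big(\frac{\chi}{2AG}\Big)^{C\log_2(2T)} \tag{1}$$
*with probability at least $3/4$.*

Strong convexity gives $f(\hat x)-f(x^*)\ge\frac\mu2\|\hat x-x^*\|^2$. Taking logarithms yields the following.

**Corollary 4.2.** *Fix $\mu<L$. If such a protocol guarantees $\mathbb E[f(\hat x)-f(x^*)]\le\varepsilon$ on all instances with $\|x^*\|\le1$ and $\sigma_g\le2L$, then*
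$$\log(2T)\,\log(2AG)=\Omega(\log(1/\varepsilon)).$$
*If $A$ and $G$ are polynomial in $T$, then $T\ge\exp(\Omega(\sqrt{\log(1/\varepsilon)}))$.*

**Theorem 4.3.** *For each $M\ge2$ there are constants $J_M,C_M$ with the following property. Let $n\ge2$ satisfy $n/\log n\ge C_ML^2/\mu^2$. There is a deterministic oblivious one-model protocol with $T=J_Mn$, $G\le2NT$ and $A\le C_M$ such that, under Assumption 3.1 and in every dimension,*
$$\|z_T-x^*\|\le\frac{\|x^*\|}{n^2}+C_M\frac{L^2\sigma_g\log^2n}{\mu^3n^2}.$$
*In particular, its objective gap is $\tilde O(T^{-4})$.*

### 4.1 Convergence Rate

Both structural conditions in Theorem 4.1 are necessary.

- **Two edges.** Let $\eta=1/(2L)$. The first edge takes a gradient step. The second approximates $\operatorname{prox}_{\eta f_2}(z)$ by iterating $y\leftarrow z-\eta\nabla f_2(y)$ from $y=z$, which contracts by a factor $1/2$. With $T$ inner iterations per visit, this forward–backward method has $A=1$, $G=O(NT^2)$ and error $e^{-\Omega(T)}$.
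- **Two vectors.** The ring carries the model and a partial sum of gradients. Each lap performs one exact gradient step on $f$, so convergence is linear for every $M$.

The lower bound hides the minimizer at a sequence of scales. Learning the next scale requires a query on the right line at the current scale. The contributions of other lines must then cancel, and each substantial contribution needs a partner on the same line. This forces the number of relevant lines to double at every scale, so $T$ visits uncover only about $\log_2T$ scales.

### 4.2 Effect of Data Heterogeneity

The hard instance has identical clients inside each edge, which is the best possible outcome of clustering by similarity. Suppose $M$ divides $N$, and distribute the clients of each edge equally among all edges. Every new edge objective equals $f$. CHFL with $K=1$ is then gradient descent and converges linearly.

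### 4.3 Effect of Edge Round $R$

The parameters $R$, $K$ and $N$ enter (1) only through $G$ and $A$. For a stable protocol, no polynomial amount of work inside the edges restores linear convergence.

### 4.4 Participation Pattern

The theorem covers fixed rings, reshuffled rings, reversed sweeps, and data-independent sampling of edges and clients. It also applies when an edge may send the model to any other edge.

### 4.5 Discussion and Limitations

We do not determine the optimal rate. It lies between $\tilde O(T^{-4})$ and $\exp(-O(\log^2T))$. We have not optimized the dependence on $M$ in Theorem 4.3.

The lower bound does not cover stateful edges, data-dependent coefficients or coordinate-wise operations. Some restriction is unavoidable, because an unrestricted protocol can hide a second vector in the low-order digits of the first. We do not know whether the dependence on $A$ is necessary. Inequality (1) still excludes linear convergence whenever $\log(AG)=o(T/\log T)$.

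## 5 Conclusion

For stable oblivious protocols with polynomial local work, passing one model among three or more stateless edges rules out linear convergence. Better use of the edges improves the quadratic rate of CHFL, but a superpolynomial gap in hand-offs remains between one vector and two. Whether every polynomial rate is attainable with one model is open.

## A Proofs

### A.1 Proof of Theorem 4.1

We first prove a statement in linear algebra. We then construct random losses on which any protocol is likely to satisfy its hypotheses. Throughout, let
$$H=\lceil\log_2T\rceil+2,\qquad B=20A^2G,\qquad\delta=\frac1{40T^2B}.$$

#### A.1.1 The Halving Argument

Let $I=\{1,\dots,m\}\cup\{b_1,b_2,b_3\}$ with $m\le T$. Later, the numbers will index visits, and each $b_i$ will represent the minimizer as seen by one type of edge. Write $e_u$ for the standard basis of $\mathbb R^I$, and $v(Q)=\sum_{u\in Q}v_u$ for $Q\subseteq I$.

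Let $\mathcal P_1,\dots,\mathcal P_H$ be successively finer partitions of $I$, with the $b_i$ in three different classes of $\mathcal P_1$. A class is a *base class* if it contains some $b_i$, and is *ordinary* otherwise. The seminorms
$$\|v\|_{(k)}=\sum_{Q\in\mathcal P_k}|v(Q)|$$
are nondecreasing in $k$.

**Proposition A.1.** *Suppose vectors $V_u\in\mathbb R^I$, for $u\in I$, satisfy the following.*

- *(P1) $V_1=0$, and $V_t-\lambda_tV_{t-1}\in\mathbb Re_{t-1}$ for $2\le t\le m$. The scalars satisfy $|\lambda_{j+1}\cdots\lambda_t|\le B$ for $j\le t$.*
- *(P2) Each $V_{b_i}$ equals $V_*=\sum_{j=1}^3\pi_je_{b_j}$, where every $\pi_j\ge1/5$.*
- *(P3) If $1\le k<H$ and $u,v$ share a class of $\mathcal P_{k+1}$, then $\|V_u-V_v-se_v\|_{(k)}\le\delta$ for some real $s$.*

*Then every base class of $\mathcal P_H$ is a singleton.*

An *arc* is a vector $p\in\mathbb R^I$ with one or two nonzero entries, called its *ends*. Its cost at level $k$ is
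$$\min_s\Big\|\sum_{u:\,p_u\ne0}(p_uV_u-s_ue_u)\Big\|_{(k)}+\delta\|p\|_1. \tag{2}$$
This cost is positive and absolutely homogeneous in $p$.

A *$k$-certificate* is a finite family of arcs whose sum $P$ satisfies
$$P(I)=1,\qquad P(Q)=0\quad\text{for every ordinary }Q\in\mathcal P_{k+1}.$$
Its *cost* is the sum of (2) over its arcs. A class is *touched* if it contains an end. The *size* of the certificate is the number of touched ordinary classes of $\mathcal P_{k+1}$. Ends of different arcs are counted separately.

**Lemma A.2.** *Assume (P2) and (P3), and let $1\le k<H$. If a $k$-certificate has size $n$ and cost $c<1/5$, then $n\ge1$. If also $k\ge2$, there is a $(k-1)$-certificate of size at most $n/2$ and cost at most $2c$.*

*Proof.* **Step 1: make the certificate sparse.** Associate with an arc $p$ the vector
$$\bar p=\big(p(I),\ (p(Q))_{Q\in\mathcal P_{k+1}\text{ ordinary}}\big).$$
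Suppose there is a nontrivial relation $\sum_p\nu_p\bar p=0$. Multiplying each arc by $1+t\nu_p$ preserves the certificate equations. The cost is affine in $t$ while these multipliers are nonnegative.

If the $\nu_p$ have mixed signs, both directions of $t$ eventually make a multiplier zero, and one of them does not increase the cost. Otherwise, shrinking the multipliers has both properties. We can therefore delete an arc without increasing cost or size.

Repeating this, we may assume that the vectors $\bar p$ are linearly independent. We keep the letters $n,c$ for the resulting size and cost. There are now at most $n+1$ arcs, hence at most $2n+2$ ends.

Each touched ordinary class has at least two ends, because their coefficients sum to zero. The base classes together have at least one end. It follows that:

- the base classes together have at most two ends;
- all touched ordinary classes, with at most one exception, have exactly two ends.

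**Step 2: compare with $V_*$.** Fix minimizing numbers $s_u$ in (2) for every arc. Choose a representative $u_Q$ of each touched $Q\in\mathcal P_{k+1}$, taking $u_Q=b_i$ for a base class. Since $\|e_u-e_{u_Q}\|_{(k)}=0$ for $u\in Q$, (P3) gives a real number $S_Q$ with
$$\Big\|\sum_{\text{ends in }Q}(p_uV_u-s_ue_u)-P(Q)V_{u_Q}+S_Qe_{u_Q}\Big\|_{(k)}\le\delta\sum_{\text{ends in }Q}|p_u|. \tag{3}$$
The certificate equations and (P2) give $\sum_QP(Q)V_{u_Q}=V_*$. Summing (3) and using (2), we obtain
$$\Big\|V_*-\sum_{Q\text{ touched}}S_Qe_{u_Q}\Big\|_{(k)}\le c. \tag{4}$$

There are three base classes and they have at most two ends, so one of them is untouched. Its parent in $\mathcal P_k$ has $V_*$-mass at least $1/5>c$. By (4), this parent contains a touched class, which must be ordinary. Thus
$$\text{some touched ordinary class of }\mathcal P_{k+1}\text{ has a base parent.} \tag{5}$$
In particular, $n\ge1$. This is the step that needs three edges.

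Call a touched class *lonely* if its parent is ordinary and contains no other touched class. Such a parent contributes exactly $|S_Q|$ to the left side of (4). Hence
$$\sum_{Q\text{ lonely}}|S_Q|\le c. \tag{6}$$

**Step 3: splice arcs.** Call a lonely class *removable* if it has exactly two ends. Join arcs through the removable classes. Each arc has at most two ends, so the resulting components are paths or cycles.

For each component, add its arcs and delete the entries in removable classes. Call the result $p'$. At most two ends remain. The deleted coefficients sum to zero in each class, so $\bar p'$ is the sum of the vectors $\bar p$ in the component. By independence, it is nonzero. Thus $p'$ is an arc, and its support consists exactly of the indices of the remaining ends.

Use the old numbers $s_u$ at these ends, adding them if the two indices coincide. The expression inside the seminorm in (2) for $p'$ is the sum of the old expressions, minus the terms belonging to removable classes.

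By (3), the terms of one such class have seminorm at most $|S_Q|+\delta\sum_{\text{ends in }Q}|p_u|$. The second summand was already part of the old cost and is no longer charged through $\delta\|p'\|_1$. By (6), the new total cost is at most $2c$ at level $k$, and hence also at level $k-1$.

The new arcs satisfy the old certificate equations. Every ordinary class of $\mathcal P_k$ is a union of ordinary classes of $\mathcal P_{k+1}$, so they form a $(k-1)$-certificate. Let its size be $n'$.

Each of the $n'$ classes counted contains at least two previously touched ordinary classes. The only possible exception is the parent of the exceptional class from Step 1, which contains at least one. Statement (5) supplies one further class. Therefore $n\ge(2n'-1)+1=2n'$. ∎

*Proof of Proposition A.1.* Suppose $t\in\{1,\dots,m\}$ lies in a base class of $\mathcal P_H$. First assume that all $\lambda_j$ are nonzero, and put $W_j=\lambda_{j+1}\cdots\lambda_t$. The arcs
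$$W_1e_1,\qquad W_j(e_j-\lambda_je_{j-1})\quad(2\le j\le t)$$
sum to $e_t$. They form an $(H-1)$-certificate of size less than $T$. By (P1), its cost is at most $2\delta TB$.

If some $\lambda_j$ vanish, replace them by sufficiently small nonzero numbers in these formulas. The resulting certificate has cost at most $3\delta TB$.

Apply Lemma A.2 a total of $\lceil\log_2T\rceil$ times. The cost never exceeds $6\delta T^2B<1/5$. We reach a $1$-certificate of size less than one, which contradicts the first conclusion of the lemma. ∎

#### A.1.2 The Hard Losses

Set
$$\gamma=\frac1{100H(G+3)},\qquad w=\frac{\delta}{100H(T+3)^3},\qquad\theta=\frac{\chi\gamma w}{1000B^2}.$$
Give the edges three colors in rotation. In the rest of this proof, $i$ denotes a color and is read modulo 3. The fraction $\pi_i$ of edges with color $i$ lies in $[1/5,1/2]$.

Write points as $y=(y^0,y^1,\dots,y^H)\in\mathbb R^3\times(\mathbb R^2)^H$, and let $c_1,c_2,c_3$ be the standard basis of $\mathbb R^3$. A *label of level $k$* is a color followed by $k-1$ integers. Draw the following independently:

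- $\tau$ uniformly from $[1/4,3/4]$;
- $U_1,\dots,U_{H-1}$ uniformly from $[0,1]$;
- $\omega_\ell$ uniformly from $[0,1]$, for every label $\ell$ of level at most $H$.

Put $r_i(y)=y^0_{i+1}/\pi_{i+1}$. The point $y$ is *active* for color $i$ if $r_i(y)>\tau$. Its labels are then defined by $\ell_1=i$ and
$$h_k(y)=\frac{y^k_2-\omega_{\ell_k}y^k_1}{\theta^kr_i(y)},\qquad\ell_{k+1}=\Big(\ell_k,\Big\lfloor\frac{h_k(y)}w+U_k\Big\rfloor\Big).$$
Define
$$\varphi_i(y)=\begin{cases}\big(c_i,\ \theta(1,\omega_{\ell_1}),\dots,\theta^H(1,\omega_{\ell_H})\big)&\text{if }y\text{ is active},\\(c_i,0,\dots,0)&\text{otherwise.}\end{cases}$$

Call $y$ *safe* for color $i$ if all of the following hold:

- $\|y^k\|_\infty\le B\theta^k$ for $1\le k\le H$;
- $|r_i(y)-\tau|\ge\gamma$;
- if $y$ is active, each $h_k(y)/w+U_k$ with $k<H$ is at distance at least $\gamma$ from the integers.

**Lemma A.3.** *For every draw and every color $i$, there is a $\mu$-strongly convex, $L$-smooth function $F_i$ with $\nabla F_i(y)=a(y-\varphi_i(y))$ at all safe points.*

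*Proof.* We use the extension theorem of Wells (1973); see also Le Gruyer (2009). Suppose values $\psi(y)$ and vectors $\varphi(y)$ on a subset of a Euclidean space satisfy, for all pairs,
$$\psi(y)-\psi(y')-\tfrac12\langle\varphi(y)+\varphi(y'),y-y'\rangle+\frac{\|\varphi(y)-\varphi(y')\|^2}{4\chi}\le\frac\chi4\|y-y'\|^2. \tag{7}$$
The theorem states that they are the values and gradients of a globally defined function with $\chi$-Lipschitz gradient.

On the safe set take $\varphi=\varphi_i$ and $\psi(y)=\langle\varphi_i(y),y\rangle$. With $\Delta=\varphi(y)-\varphi(y')$, the left side of (7) equals
$$\langle\Delta,y\rangle-\tfrac12\langle\Delta,y-y'\rangle+\|\Delta\|^2/(4\chi).$$
We may assume $\Delta\ne0$. Let $k=1$ if exactly one point is active. Otherwise let $k\ge2$ be the first level at which their labels differ. Since $\Delta$ vanishes in all blocks below $k$,
$$\|\Delta\|\le2\theta^k,\qquad|\langle\Delta,y\rangle|\le3B\theta^{2k}.$$

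Write $\rho=\|y-y'\|$. If $k=1$, safety gives $\rho\ge2\gamma/5$. If $k\ge2$, it gives $|h_{k-1}(y)-h_{k-1}(y')|\ge2\gamma w$. In that case both points have the same $\ell_{k-1}$ and have $r_i>1/4$. As $r_i$ is $5$-Lipschitz,
$$|h_{k-1}(y)-h_{k-1}(y')|\le\frac{8\rho}{\theta^{k-1}}+160B\rho\le\frac{168B\rho}{\theta^{k-1}}.$$

In both cases $\rho\ge\theta^{k-1}\gamma w/(84B)$, so $\theta^k\le\chi\rho/(10B)$. The left side of (7) is therefore at most $(0.03+0.1+0.01)\chi\rho^2$, which proves (7).

Extend $\psi$ and set $F_i=a(\frac12\|\cdot\|^2-\psi)$. Its strong convexity and smoothness constants are $a(1-\chi)=\mu$ and $a(1+\chi)=L$. ∎

Give every client in an edge of color $i$ the loss $F_i$. Block $k$ of $\varphi_i(y)$ depends only on the earlier blocks of $y$. Hence the equation
$$\bar x=\sum_i\pi_i\varphi_i(\bar x)$$
has a unique solution, found block by block. It has $r_i(\bar x)=1$, so it is active for all colors.

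If $\bar x$ is safe for all colors, then $\nabla f(\bar x)=0$ and $x^*=\bar x$. The formulas then give $\|x^*\|\le1$ and $\|\nabla F_i(x^*)\|\le2L$.

#### A.1.3 Following the Protocol

Fix the protocol's random choices. In the *ideal run*, every query $y$ of color $i$ is answered by $a(y-\varphi_i(y))$, whether or not it is safe.

Substitute this formula into Definition 3.2. Each query and outgoing model becomes a fixed linear combination of the received model and the earlier $\varphi$-values of that visit. Unrolling the visits expresses it as a combination of all earlier $\varphi$-values. By Definition 3.3, each coefficient in the latter combination has absolute value at most $A$.

Block 0 of the run is deterministic, so activity depends only on $\tau$. By induction, the level-$k$ labels of the queries and of $\bar x$ depend only on $\tau$, the $U_j$ with $j<k$, and the $\omega$'s of levels below $k$.

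**Step 1: all points are likely to be safe.** The bounds $\|y^k\|_\infty\le AG\theta^k$ hold automatically. For one point and color, the condition involving $\tau$ fails with probability at most $4\gamma$. Since $h_k$ is independent of $U_k$, each grid condition fails with probability at most $2\gamma$.

There are at most $G$ queries, and $\bar x$ is tested for three colors. The total failure probability is at most
$$(G+3)(2H+2)\gamma\le0.03.$$
Outside this event, the actual run equals the ideal run and $x^*=\bar x$.

**Step 2: each visit has one sequence of labels.** Consider a visit of color $i$ that receives $z$. Its $\varphi$-values are annihilated by $r_i$. Thus a query $y$ in which $z$ has coefficient $\sigma$ satisfies $r_i(y)=\sigma r_i(z)$.

Suppose all active queries of the visit share the label $\ell_k$, as they do for $k=1$. Then $y^k-\sigma z^k$ is a multiple of $(1,\omega_{\ell_k})$. Every active query therefore has
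$$h_k(y)=\frac{z^k_2-\omega_{\ell_k}z^k_1}{\theta^kr_i(z)}. \tag{8}$$
They consequently share $\ell_{k+1}$ too.

Number the visits that contain an active query as $1,\dots,m$, and write $\ell_k(u)$ and $h_k(u)$ for their common values. Give $b_i$ the values of $\bar x$ for color $i$. Let $\mathcal P_k$ be the partition of $I$ by level-$k$ labels.

**Step 3: (P1) and (P2) hold.** Let $z(t)$ be the model received by active visit $t$. Put $r(t)=r_i(z(t))\ne0$, where $i$ is the color of the visit.

In the unrolled expression for $z(t)$, let $Z_t(u)$ be the total coefficient of the active $\varphi$-values of visit $u$. Set $Z_t(b_i)=0$. Define
$$V_t=Z_t/r(t),\qquad V_{b_i}=\sum_j\pi_je_{b_j}.$$
These vectors depend only on $\tau$, and (P2) holds.

Clearly $Z_1=0$. Only one vector crosses each hand-off, so
$$Z_t-\alpha_tZ_{t-1}\in\mathbb Re_{t-1},$$
where $\alpha_t$ is the coefficient of $z(t-1)$ in $z(t)$. This is the recurrence in (P1), with $\lambda_t=\alpha_tr(t-1)/r(t)$.

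To bound the products, choose an active query $y$ of visit $t$, and let $\sigma$ be the coefficient of $z(t)$ in it. Definition 3.3 gives $|\sigma\alpha_{j+1}\cdots\alpha_t|\le A$ and $|r(j)|\le5AG$. Hence
$$|\lambda_{j+1}\cdots\lambda_t|=\frac{|\sigma\alpha_{j+1}\cdots\alpha_t|\,|r(j)|}{r_i(y)}\le20A^2G=B.$$

**Step 4: (P3) is likely to hold.** Equation (8) and the definition of $\bar x$ give, for every $u\in I$,
$$h_k(u)=\sum_{v\in I}V_u(v)\big(\omega_{\ell_k(v)}-\omega_{\ell_k(u)}\big).$$
Condition on the variables that determine the level-$k$ labels. The numbers $\omega_Q$ attached to the classes $Q\in\mathcal P_k$ remain independent and uniform. For $u,v$ in the same class $Q_0$,
$$h_k(u)-h_k(v)=\sum_{Q\ne Q_0}D_Q(\omega_Q-\omega_{Q_0}),\qquad D_Q=(V_u-V_v)(Q).$$

The minimum over $s$ of the seminorm in (P3) is $\sum_{Q\ne Q_0}|D_Q|$. If it exceeds $\delta$, one of these $|D_Q|$ exceeds $\delta/(T+3)$. Sharing a level-$(k+1)$ label requires $|h_k(u)-h_k(v)|<w$. Conditioning on all level-$k$ variables except this $\omega_Q$ bounds the probability of that event by $2w(T+3)/\delta$.

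A union bound over pairs and levels shows that (P3) fails with probability at most $H(T+3)^3w/\delta=0.01$.

**Step 5: the last coordinate remains hidden.** Let $E$ be the event that no active query has the label $\ell_H(b_1)$. By Proposition A.1, $\Pr(E)\ge0.99$. This event and this label do not depend on the $\omega$'s of level $H$.

On $E$, the ideal run never uses $\omega^*=\omega_{\ell_H(b_1)}$. Conditional on all other variables, its output is fixed. The last coordinate of $\bar x$, however, is a constant plus $\theta^H\pi_1\omega^*$. Since $\pi_1\ge1/5$, this coordinate is within $\theta^H/100$ of the output's last coordinate with probability at most $0.1$.

Together with Step 1, this shows that with probability at least $0.86$ all points are safe and
$$\|\hat x-x^*\|\ge\theta^H/100.$$

The distribution of the losses does not depend on the protocol's random choices. By Fubini's theorem, applied to these events of the ideal run, some fixed draw has this property with probability at least $3/4$ over those choices.

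Finally, $H\le3\log_2(2T)$ and $1/\theta\le(2AG)^{C'}/\chi$ for an absolute constant $C'$. This proves (1). ∎

### A.2 Proof of Theorem 4.3

Here $i$ again indexes edges. Let $\Lambda=\mathbb Z^M/\mathbb Z(1,\dots,1)$, and let $e_i$ be the images of the standard basis vectors. An *$i$-line* is a coset of $\mathbb Ze_i$.

**Lemma A.4.** *There are an integer $q\ge1$ and a closed walk from $0$ in $\Lambda$, with steps $\pm e_i$, having the following property. For each $i$, the signed number of $i$-steps is $q$ on the $i$-line through $0$, and is zero on every other $i$-line.*

*Proof.* In the group algebra $\mathbb Q[\Lambda]$, let $X_i$ represent $e_i$, and put $Y_i=X_i-1$. Modulo the ideal $(Y_1^2,\dots,Y_M^2)$, the element $Y=\sum_iY_i$ is nilpotent and
$$1=\prod_iX_i=\prod_i\exp(Y_i)=\exp(Y).$$
Since $\exp(Y)-1$ is $Y$ times a unit, $Y$ vanishes in this quotient. Clearing denominators gives
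$$\sum_iY_i(q+Y_iR_i)=0$$
for an integer $q\ge1$ and elements $R_i\in\mathbb Z[\Lambda]$.

On the segment from $v$ to $v+e_i$, place a signed flow equal to the coefficient of $v$ in $q+Y_iR_i$. The identity says that this finitely supported integer flow is a circulation. The coefficients of $Y_iR_i$ sum to zero on each $i$-line, so the flow has the required line sums.

Decompose the circulation into closed walks. Join each to $0$ by a path traversed once in each direction, and concatenate them. ∎

Fix this walk $v_0,\dots,v_J$, with $v_j-v_{j-1}=s_je_{i_j}$ and $s_j\in\{-1,1\}$. Mark one point on each line that it uses, choosing $0$ on the lines through $0$. Write the marked point for step $j$ as $v_{j-1}+k_je_{i_j}$.

One round with step size $h$ consists of $J$ visits. In visit $j$, edge $i_j$ computes
$$y=z-hk_j\nabla f_{i_j}(z),\qquad z\leftarrow z-hs_j\nabla f_{i_j}(y).$$
On a fixed ring, the edges in between forward the model unchanged, which multiplies $J$ by at most $M$.

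Below, implicit constants depend only on $M$, and $hL\le1$. Suppose a round starts at $x$. Put
$$g=\nabla f(x),\qquad\zeta=\max_i\|\nabla f_i(x)\|,\qquad\Phi(v)=x-h\sum_iv_i(\nabla f_i(x)-g).$$
The vectors $\nabla f_i(x)-g$ sum to zero, so $\Phi$ is well defined on $\Lambda$.

By induction over the visits, every point in the round is within $O(h\zeta)$ of $x$. Each gradient of $f_i$ that is used therefore equals $\nabla f_i(x)+O(Lh\zeta)$. Consequently, the look-ahead point of visit $j$ is
$$\Phi(v_{j-1}+k_je_{i_j})+O(h\|g\|+Lh^2\zeta).$$

Replace each look-ahead point by its leading term, using $L$-smoothness. By Lemma A.4, the resulting gradients cancel on every line that does not pass through $0$. The round ends at
$$x^+=x-hqM\nabla f(x)+O(Lh^2\|g\|+L^2h^3\zeta).$$

We have $\|g\|\le L\|x-x^*\|$ and $\zeta\le\sqrt M\sigma_g+L\|x-x^*\|$. A gradient step of size $hqM\le1/L$ contracts by $1-hqM\mu$, and $qM\ge2$. Thus, for $h\le c_M\mu/L^2$ with $c_M>0$ small enough,
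$$\|x^+-x^*\|\le(1-h\mu)\|x-x^*\|+O(L^2h^3\sigma_g). \tag{9}$$

After $n$ rounds the distance is at most $e^{-h\mu n}\|x^*\|+O(L^2h^2\sigma_g/\mu)$. The choice $h=2\log n/(\mu n)$ is admissible by the assumption on $n$, and gives the stated bound.

Each visit uses at most $2N$ client gradients. On the quadratic of Definition 3.3, a full round is a contraction by (9), and a partial round amplifies a perturbation by $O(1)$. Hence $A\le C_M$. ∎
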